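# LEMKE'S EXISTENCE THEOREM FROM A VANISHING DETERMINANT

Claude

*Autonomous unpublished manuscript*

A short proof is given of Lemke's theorem that, for a copositive-plus matrix $M$, the system $Mz - w = q$; $z \ge 0$; $w \ge 0$ has a solution with $z^Tw = 0$ whenever it has any solution. Non-degeneracy is not assumed.

The method is to expand the determinant of a singular matrix and to read its terms as integrals over cones. No path is followed, and no fixed-point theorem, degree theory or theorem of the alternative is used. The proof establishes existence and does not supply a pivoting algorithm.

## A. Introduction

This paper gives a self-contained proof of the main existence theorem of Lemke [9, Theorem 4], without its hypothesis of non-degeneracy. The theorem says that a feasible linear complementarity problem with a copositive-plus matrix is solvable.

The proof rests on the fact that $m$ columns in $R^m$ which are orthogonal to a common non-zero vector have determinant zero. For suitable columns, each non-zero term in the expansion of this determinant is, up to sign, the integral of an exponential over a cone. One of the cones is the non-negative orthant. Since the terms cancel, the other cones must cover the orthant. A covering cone which contains two suitably chosen points then yields either a solution or a certificate of infeasibility.

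The earlier proofs known to us are of two kinds. Those of the first kind follow a path of almost complementary extreme points, as in Lemke and Howson [10] and Lemke [9]. They treat degeneracy by perturbation or by a lexicographic rule (see Eaves [6]). Those of the second kind invoke a fixed-point theorem or degree theory for an auxiliary problem and then pass to a limit (see Eaves [7], Gowda and Pang [8], and [5, Chapter 3]). Adler and Verma [1] reduce the problem directly to a symmetric game, for which an equilibrium must again be supplied by one of these methods.

Our contribution is to replace the path or the fixed-point theorem by the computation in Lemma 1, which we have not found in the literature. The borrowed ingredients are identified in Section C.

## B. Existence Proof

Let $M$ be a real square matrix of order $n$, let $q \in R^n$, and put

$$Z = \{z \in R^n : z \ge 0;\ Mz - q \ge 0\}. \tag{1}$$

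Inequalities between columns or matrices hold componentwise. We write $(a)_j$ for the $j$th component of a column $a$, $e_j$ for the $j$th unit column, and $e$ for a column of ones of the appropriate length.

*Def. 1.* An *equilibrium point* is a point $z \in Z$ with $z^T(Mz - q) = 0$.

### A Covering of the Orthant

Let $P \ge 0$ be a square matrix of order $m$ with no zero column.

*Def. 2.* For $J \subseteq \{1, \dots, m\}$, let $A_J$ be the matrix whose $j$th column is $Pe_j$ for $j \in J$ and $e_j$ for $j \notin J$. Let $C_J = \{A_Jx : x \ge 0\}$. The set $J$ is *admissible* if it is non-empty and $A_J$ is non-singular.

The cone $C_\emptyset$ is the non-negative orthant, and it contains all the others. For admissible $J$, the cone $C_J = \{r : A_J^{-1}r \ge 0\}$ is closed.

**Lemma 1.** *Every $r > 0$ lies in $C_J$ for some admissible $J$.*

*Proof.* Let $p > 0$. The $m$ columns

$$\frac{e_j}{p^Te_j} - \frac{Pe_j}{p^TPe_j}, \qquad 1 \le j \le m,$$

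are orthogonal to $p$, so their determinant is zero. Expanding it by linearity in each column gives

$$\sum_J (-1)^{|J|}\,\frac{\det A_J}{\prod_{j=1}^m p^TA_Je_j} = 0. \tag{2}$$

If $A_J$ is non-singular, the substitution $r = A_Jx$ gives

$$\int_{C_J} \exp(-p^Tr)\,dr = \frac{|\det A_J|}{\prod_{j=1}^m p^TA_Je_j}. \tag{3}$$

Let $\chi_J$ be the indicator function of $C_J$, and put $f = \sum_J (-1)^{|J|}\operatorname{sign}(\det A_J)\,\chi_J$, where $\operatorname{sign} 0 = 0$. By (2) and (3),

$$\int_{r > 0} f(r)\exp(-p^Tr)\,dr = 0 \qquad \text{for all } p > 0. \tag{4}$$

Take $p$ with positive integer components, and substitute $\xi_j = \exp(-(r)_j)$. Then (4) says that $f$, regarded as a bounded function of $\xi$ on the unit cube, is orthogonal to every monomial. By the Weierstrass approximation theorem it is orthogonal to every continuous function on the closed cube. Hence $f$ vanishes at every $r > 0$ near which it is constant.

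If some $r > 0$ lay in no $C_J$ with $J$ admissible, then, these cones being closed, we would have $f = \chi_\emptyset = 1$ near $r$. This is a contradiction. ∎

### Equilibrium Points

**Theorem 1.** *Suppose that $M$ is copositive-plus; that is, for every $u \ge 0$:*

(i) $u^TMu \ge 0$;

(ii) *if $u^TMu = 0$, then $Mu + M^Tu = 0$.*

*If $Z$ is non-empty, then it contains an equilibrium point.*

*Proof.* Put $m = n + 1$ and

$$P = c\,ee^T - \begin{pmatrix} M & -q \\ 0 & 0 \end{pmatrix}, \tag{5}$$

with $c$ so large that $P > 0$. Apply Lemma 1 to the points $e - \varepsilon e_m$, for $0 < \varepsilon < 1$. There are finitely many admissible $J$, so for one of them $C_J$ contains such points with $\varepsilon$ arbitrarily small. Being closed, $C_J$ also contains $e$. Fix this $J$ and one such $\varepsilon > 0$.

By the definition of $C_J$, we may write

$$e = P\begin{pmatrix} u \\ \sigma \end{pmatrix} + \begin{pmatrix} v \\ \tau \end{pmatrix}; \qquad e - \varepsilon e_m = P\begin{pmatrix} z \\ s \end{pmatrix} + \begin{pmatrix} w \\ t \end{pmatrix}, \tag{6}$$

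where the columns $u, v, z, w \in R^n$ and the scalars $\sigma, \tau, s, t$ are non-negative. The two columns multiplied by $P$ vanish outside $J$, and the other two vanish on $J$. Hence

$$u^Tv = u^Tw = z^Tv = \sigma\tau = 0. \tag{7}$$

Since $J$ is non-empty, the first equation of (6) also shows that $u$ and $\sigma$ are not both zero. In each equation of (6), subtract the last row from every other row. This removes $c$ and leaves

$$v = Mu - \sigma q + \tau e; \qquad w = Mz - sq + (t + \varepsilon)e. \tag{8}$$

*Case I: $\sigma > 0$.* Then $\tau = 0$, and by (7) and (8), $u/\sigma$ is an equilibrium point.

*Case II: $\sigma = 0$.* Then $e^Tu > 0$, and

$$0 = u^Tv = u^TMu + \tau\,e^Tu.$$

By (i), $\tau = 0$ and $u^TMu = 0$. By (ii), $M^Tu = -Mu = -v$. Hence $u^TMz = -v^Tz = 0$, and so

$$0 = u^Tw = -s\,u^Tq + (t + \varepsilon)\,e^Tu. \tag{9}$$

The last term is positive and $s \ge 0$, so $u^Tq > 0$. But any $\bar z \in Z$ gives

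$$u^Tq \le u^TM\bar z = -v^T\bar z \le 0.$$

Thus Case II cannot occur when $Z$ is non-empty. ∎

## C. Discussion

We first compare the proof with the earlier ones. A proof by pivoting must secure non-degeneracy, describe the extreme points and edges, show that the almost complementary edges form paths, and provide a starting ray. None of these steps occurs above. Degeneracy needs no attention because (2) holds whether or not the matrices $A_J$ are singular, and because the covering cones are closed.

The fixed-point proofs are short once Brouwer's theorem, or a relative of it, is granted, but that theorem carries the main difficulty. Lemma 1 does the same work here and is proved in full. Beyond determinants and changes of variable, it uses only the fact that a continuous function on a cube is a uniform limit of polynomials. On the other hand, Lemke's argument also gives a method of computation. Ours shows only that an equilibrium point can be read from one of the finitely many columns $A_J^{-1}e$.

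Several ingredients are due to others.

- The $C_J$ are complementary cones, as studied by Murty [12].
- The statement of Lemma 1 is known. It is essentially Nash's theorem [13] on symmetric equilibria, for two players, and is closely related to the octahedron lemma of colorful convexity (see [2]).
- Formula (3), and the correspondence between signed sums of cones and rational functions, are standard in the theory of polyhedra (see Barvinok [3] and Brion and Vergne [4]).
- Signed volumes were used in place of a parity argument by McLennan and Tourky [11], who prove Sperner's lemma by deforming a triangulation.
- The bordered matrix in (5) is the game matrix of Adler and Verma [1, Section 6], apart from the sign convention for $q$ and a constant added to the last column. As they note, an equilibrium of that game may give only a direction $u$, and they go on to an augmented problem. Here the second point in (6) supplies the missing information.
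- The calculation in Case II is adapted from Lemke's treatment of a terminal ray [9, (18)–(25)].

The proof also gives the standard extension of Lemke's theorem [5, Theorem 3.8.6]: *an equilibrium point exists if* (i) *holds and $u^Tq \le 0$ for every $u \ge 0$ with $Mu \ge 0$ and $u^TMu = 0$.* Indeed, Case II produces such a $u$ from (i) alone. This $u$ minimizes the quadratic form of $M$ on the orthant, so $(M + M^T)u \ge 0$ and $u^TMz \ge -v^Tz = 0$. The second equality of (9) then becomes "$\ge$", which still forces $u^Tq > 0$, contrary to the hypothesis.

Finally, Lemma 1 applies directly to the games which motivated Lemke's paper.

**Corollary** (Nash [13]). *Every bimatrix game has an equilibrium in mixed strategies.*

*Proof.* After adding a constant, we may suppose that the payoff matrices $A$ and $B$ are positive. Apply Lemma 1 with $r = e$ and

$$P = \begin{pmatrix} 0 & A \\ B^T & 0 \end{pmatrix}.$$

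We obtain $x, y \ge 0$, not both zero, such that

$$Ay \le e; \qquad B^Tx \le e; \qquad x^T(e - Ay) = y^T(e - B^Tx) = 0.$$

By the last two equations, if either of $x$ and $y$ were zero, the other would be zero too. Hence $x/e^Tx$ and $y/e^Ty$ are mixed strategies, and each is supported on best replies to the other. ∎
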